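# Backup Control Barrier Functions with One Stored Ball per Prediction Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** A backup control barrier function can use a short prediction horizon $T$ if its terminal set is enlarged by balls stored along backup trajectories. Uzun and Daş require this terminal set to be forward invariant and leave open how many balls are needed. Consider a backup trajectory of duration $L>T$ that ends inside the backup set, with clearance $\delta$, speed at most $V$, bounded acceleration, and one-sided Lipschitz rate $\mu\ge0$. In dimension at least two, we show that the worst-case number of balls in an invariant terminal set is asymptotic to $\bigl(V\delta^{-1}\int_0^{L-T}e^{\mu s}ds\bigr)^2$ as $\delta\to0$. We then remove the invariance requirement and show that $\lceil L/T\rceil-1$ balls suffice, which is worst-case optimal for small $\delta$. A semi-infinite quadratic program for these balls retains feasibility at every state, safety, and global solutions from states of positive margin. With instantaneous online searches and $L$ a multiple of $T$, the same memory suffices for all time. The filter then admits every input of the horizon-$L$ filter at states of clearance $2\delta$.

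## I. Introduction

A safety filter must keep a system inside a safe set using only admissible inputs. Control barrier functions (CBFs) [1] express this task through affine constraints on the input, but under input bounds these constraints may have no solution.

Backup CBFs [2], [3] restore feasibility by simulating a backup controller for a time $T$. The prediction must stay safe and end in an invariant terminal set. A small terminal set therefore forces a choice between a conservative filter and a long simulation at every control step.

The certified set can be enlarged by combining or redesigning backup controllers [4], [5], or by retaining verified trajectories, as in funnel methods [6], [7] and gatekeeper [8]. The closest work is that of Uzun and Daş [9]. They store chains of overlapping balls whose union with the backup set is invariant, prove that such chains exist along strictly safe backup trajectories, and derive a feasible filter. For a trajectory of duration $L$, maximal speed $V$, clearance $\delta$ and rate $\mu\ge0$, their existence proof uses more than $(VLe^{\mu L}/\delta)^2$ balls. They leave two questions for future work: bounding the number of balls, and designing searches that are guaranteed to find extensions.

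Replacing invariance by recurrence is an idea of Mallada and coauthors, who use it for regions of attraction [10], for safety verification with balls [11], and for policies that chain verified balls [12]. Wiltz, Tan and Dimarogonas [13] construct CBFs from optimal predictions that visit a noninvariant set at some time in the horizon. Van Wijk et al. [14] enforce recurrence with a fixed-time reachability constraint and a clock-driven switch, and suggest combining several return times. We use the same visiting condition. What we add is the exact memory it requires, the sharp memory required without it, and a filter with the guarantees of [9].

Our contributions are the following.

1. We replace the certificates of [9] by weaker ones, called relay families (Theorem 1). A trajectory of duration $L$ then needs only $\lceil L/T\rceil-1$ balls, whatever its speed, rate and positive clearance (Theorem 2).
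2. In dimension at least two, we prove that this count is worst-case optimal for small clearance. We also find the worst-case count for invariant unions of balls, including its leading constant as $\delta\to0$ (Theorem 3). The factor $\delta^{-2}$ occurs at every narrow passage, and exponential growth in $L$ can persist with arbitrary convex pieces (Theorem 4).
3. We give an everywhere feasible filter for relay families that preserves safety and is continuous where its margin is positive (Theorem 5).
4. We give growth rules with bounded memory that cover every visited state of prescribed clearance, assuming that searches are instantaneous (Theorem 6).

Section II fixes the setting, and Section III treats the terminal sets and their size. Sections IV and V present the filter and the growth rules. Section VI describes the extremal example, and Section VII concludes. The longer proofs are in the Appendix.

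## II. Preliminaries

*Notation:* The norm $\|\cdot\|$ is Euclidean, $B(c,r)$ is a closed ball, and $s^+\triangleq\max\{s,0\}$. The weighted norm of [9] reduces to this case by a linear change of coordinates.

We keep the standing assumptions of [9]. The system is
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathcal U,\tag{1}$$
with $f,g$ of class $C^1$ and $\mathcal U$ a compact convex polytope. The safe set is $\mathcal C_{\rm S}\triangleq\{\min_ih_i\ge0\}$ for finitely many $C^1$ functions $h_i$, and $\operatorname{int}\mathcal C_{\rm S}=\{\min_ih_i>0\}$.

### A. Backup Control Barrier Functions

The backup controller $\mathbf k_{\rm b}:\mathbb R^n\to\mathcal U$ is $C^1$, and $f_{\rm b}\triangleq f+g\mathbf k_{\rm b}$ has at most linear growth. Its flow $\varphi$ is complete and $C^1$, and $\Phi\triangleq\partial_x\varphi$ satisfies
$$\Phi(\tau,x)f_{\rm b}(x)=f_{\rm b}(\varphi(\tau,x)).\tag{2}$$
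We write $x_\tau\triangleq\varphi(\tau,x)$ and call $(x_\tau)_{\tau\in[0,T]}$ the *rollout* of $x$. Forward invariance refers to this flow unless another controller is named. We use the following form of the comparison principle.

**Lemma 1.** *Let $\omega,\varepsilon>0$, and let $w$ be Lipschitz on $[t_0,t_1]$ with $\dot w\ge-\omega|w|$ almost everywhere on $\{0<|w|<\varepsilon\}$. If $w(t_0)\ge0$, then $w\ge0$. If $w(t_0)>0$, then $w>0$.*

*Proof.* On an interval where $-\varepsilon<w<0$, the function $e^{-\omega t}w$ is nondecreasing, so $w$ cannot tend to zero at the left end. On an interval where $0<w<\varepsilon$, the function $e^{\omega t}w$ is nondecreasing, so $w$ cannot tend to zero at the right end. ∎

**Definition 1** ([9]). A *base set* is a nonempty compact set $S_0=\{b_0\ge0\}\subseteq\mathcal C_{\rm S}$, where $b_0$ is $C^1$, $\operatorname{int}S_0=\{b_0>0\}$, and, for some $\varepsilon_0>0$ and $\lambda_0\ge0$,
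$$\nabla b_0(x)f_{\rm b}(x)\ge-\lambda_0|b_0(x)|\quad\text{whenever }|b_0(x)|<\varepsilon_0.\tag{3}$$

Throughout, $S_0$ is a base set. It is forward invariant by Lemma 1. The *operating set* of a closed set $\mathcal R\subseteq\mathcal C_{\rm S}$ is
$$\mathcal O_T(\mathcal R)\triangleq\{x:\varphi([0,T],x)\subseteq\mathcal C_{\rm S},\ x_T\in\mathcal R\}.\tag{4}$$

### B. Ball Families and Backup Arcs

A *ball family* [9, Def. 3] is a finite list of *links*. A link is a finite sequence of at least two balls $S_a=B(c_a,R_a)\subseteq\mathcal C_{\rm S}$ of positive radius. Each ball except the last has a duration $\vartheta_a>0$, and the durations in a link sum to at most $T$. With $a'$ the next ball and $d_a\triangleq c_{a'}-c_a$, it satisfies the *arrival* condition $\varphi(\vartheta_a,S_a)\subseteq S_{a'}$ and the *exposure* condition
$$R_{a'}^2\ge(1+2\mu_a\vartheta_a)R_a^2+\|d_a\|^2+2R_a\|d_a-\vartheta_af_{\rm b}(c_a)\|.\tag{5}$$
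Here $(x-c_a)^\top(f_{\rm b}(x)-f_{\rm b}(c_a))\le\mu_a\|x-c_a\|^2$ on a neighborhood of $S_a$. The last ball of a link, its *dock*, either lies in a ball of an earlier link or satisfies $R_a^2-\|x-c_a\|^2\le R_ab_0(x)$ on a neighborhood of $S_a$. By [9, Thm. 1], the union of $S_0$ and a ball family is forward invariant.

A *backup arc* is a solution $c:[0,L]\to\mathbb R^n$ of $\dot c=f_{\rm b}(c)$, with $L>0$.

**Definition 2.** A backup arc has *clearance* $\delta>0$ and *rate* $\mu\ge0$ if, for all $s\in[0,L]$, we have $B(c(s),\delta)\subseteq\mathcal C_{\rm S}$ and
$$(x-c(s))^\top\bigl(f_{\rm b}(x)-f_{\rm b}(c(s))\bigr)\le\mu\|x-c(s)\|^2\quad\forall x\in B(c(s),\delta).\tag{6}$$
It *lands* in a set $S$ if $B(c(L),\delta)\subseteq\operatorname{int}S$.

By compactness, every arc in $\operatorname{int}\mathcal C_{\rm S}$ that ends in $\operatorname{int}S$ has these properties for some $\delta$ and $\mu$. These are the arcs treated in [9, Thm. 2].

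**Lemma 2.** *Let $c$ have clearance $\delta$ and rate $\mu$. If $\|x-c(s)\|\le\delta e^{-\mu(L-s)}$, then $\|x_t-c(s+t)\|\le e^{\mu t}\|x-c(s)\|$ for $0\le t\le L-s$.*

*Proof.* By (6) and Grönwall's inequality, the estimate holds as long as the distance is at most $\delta$. If the hypothesis is strict, the estimate keeps the distance below $\delta$. The case of equality follows by continuity. ∎

## III. Sparse Terminal Sets

The chord term $\|d_a\|^2$ in (5) forces the balls of a link to be closely spaced. We remove it by letting the rollout meet the terminal set at any time in the horizon, and then determine how much memory this saves.

### A. Relays and Certificates

The *passage set* of a closed set $\mathcal R$ is
$$\mathcal P_T(\mathcal R)\triangleq\{x:\varphi([0,T],x)\subseteq\mathcal C_{\rm S},\ \varphi([0,T],x)\cap\mathcal R\neq\emptyset\}.\tag{7}$$
It is computed from the same rollout as (4), and it equals $\mathcal O_T(\mathcal R)$ when $\mathcal R$ is forward invariant.

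A *family* $\mathcal A$ is an ordered list of balls $S_a=B(c_a,R_a)$, $a=1,\dots,N$, with $N\ge0$ and $R_a>0$. Let $\mathcal R_{\mathcal A}\triangleq S_0\cup\dots\cup S_N$, $\beta_0\triangleq b_0$, and $\beta_a(x)\triangleq1-\|x-c_a\|^2/R_a^2$ for $a\ge1$. Define
$$G_a(x)\triangleq\max_{0\le j\le a}\ \max_{\tau\in[0,T]}\beta_j(x_\tau),\qquad m_{\mathcal A}(x)\triangleq\min\Bigl\{G_N(x),\ \min_{i,\ \tau\in[0,T]}h_i(x_\tau)\Bigr\}.\tag{8}$$
These functions are locally Lipschitz, and $\mathcal P_T(\mathcal R_{\mathcal A})=\{m_{\mathcal A}\ge0\}$. Appending balls cannot decrease the *margin* $m_{\mathcal A}$.

**Definition 3.** A family is a *relay family* if every $a\ge1$ satisfies two conditions.

*Safety:* $\varphi([0,T],S_a)\subseteq\mathcal C_{\rm S}$.

*Handover:* For some $\kappa_a>0$,
$$G_{a-1}(x)\ge\kappa_a\beta_a(x)\qquad\forall x\in S_a.\tag{9}$$

Thus every rollout from a stored ball meets an older set. The balls may be disjoint, and the filter will not use the constants $\kappa_a$. An arrival condition is enough for (9).

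**Lemma 3.** *Let $\vartheta\in[0,T]$. If $\varphi(\vartheta,S_a)\subseteq S_j$ with $1\le j<a$, or if $\varphi(\vartheta,S_a)\subseteq\operatorname{int}S_0$, then (9) holds.*

*Proof.* The second case follows from compactness and $\beta_a\le1$. In the first case, let $\Lambda$ be a Lipschitz constant of $\varphi(-\vartheta,\cdot)$ on $S_j$. For $x\in S_a$, let $y$ be a point of $\partial S_j$ nearest to $x_\vartheta$. The flow maps $\operatorname{int}S_a$ into $\operatorname{int}S_j$, so $\varphi(-\vartheta,y)\notin\operatorname{int}S_a$. Hence
$$R_a-\|x-c_a\|\le\Lambda\bigl(R_j-\|x_\vartheta-c_j\|\bigr).$$
On a stored ball $B(c,R)$, its function $\beta$ lies between $(R-\|x-c\|)/R$ and twice this value. So $\kappa_a=R_a/(2\Lambda R_j)$ works. ∎

### B. Invariance and Thinning

The terminal set of a relay family need not be invariant, but its passage set is.

**Theorem 1.** *The following hold for the system (1).*

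*(a) For a relay family of $N$ balls, $\mathcal P_T(\mathcal R_{\mathcal A})$ is compact and forward invariant, and $\mathcal R_{\mathcal A}\subseteq\mathcal P_T(\mathcal R_{\mathcal A})\subseteq\mathcal C_{\rm S}$. Every backup trajectory from it lies in $S_0$ from time $(N+1)T$ on.*

*(b) Every ball family $\mathcal A$, suitably ordered, is a relay family with $\mathcal P_T(\mathcal R_{\mathcal A})=\mathcal O_T(\mathcal R_{\mathcal A})$.*

*(c) For every ball family $\mathcal A$ and integer $M\ge1$, one can keep at most $M$ balls per link and obtain a relay family $\mathcal A'$ for the horizon $T'=(1+1/M)T$, with $\mathcal P_{T'}(\mathcal R_{\mathcal A'})\supseteq\mathcal O_T(\mathcal R_{\mathcal A})$.*

The proof is in Appendix A. By (c), ten balls per link and a horizon longer by ten percent recover the whole operating set of any ball family.

### C. Relays along Backup Arcs

When the balls are chosen for this purpose, the horizon need not increase at all.

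**Theorem 2.** *Let $\mathcal A_{\rm old}$ be a relay family, possibly empty. Let $c:[0,L]\to\mathbb R^n$ be a backup arc of clearance $\delta$ and rate $\mu$ that lands in $S_0$ or in a ball of $\mathcal A_{\rm old}$. Appending*
$$B\bigl(c(L-lT),\ \delta e^{-\mu lT}\bigr),\qquad l=1,\dots,\lceil L/T\rceil-1,\tag{10}$$
*in this order gives a relay family $\mathcal A$ with $m_{\mathcal A}(c(0))>0$. Its passage set contains the tube $\bigcup_{s\in[0,L]}B(c(s),\delta e^{-\mu(L-s)})$.*

The proof is in Appendix B. For the same terminal radius and rate, this tube contains every ball constructed in the proof of [9, Thm. 2].

### D. Optimal Family Size

For a backup arc $c$ with $L>T$ and $c(L)\in S_0$, we compare two costs.

- $N_{\rm rel}(c)$ is the least size of a relay family with $c(0)\in\mathcal P_T(\mathcal R_{\mathcal A})$.
- $N_{\rm inv}(c)$ is the least number of balls whose union with $S_0$ is a forward invariant set $\mathcal R\subseteq\mathcal C_{\rm S}$ with $c(0)\in\mathcal O_T(\mathcal R)$.

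A cost is infinite if no such choice exists. The balls in $N_{\rm inv}$ are arbitrary, so its lower bounds also apply to any sharper invariance test that might replace (5). Let $\sigma(t)\triangleq\int_0^te^{\mu s}ds$ and $k\triangleq\lceil L/T\rceil$.

**Theorem 3.** *Let $V>0$, $\mu\ge0$ and $A_c\ge0$.*

*(a) Let $c$ be a backup arc of duration $L>T$, clearance $\delta$ and rate $\mu$ that lands in $S_0$, with $\|\dot c\|\le V$ and $\|\ddot c\|\le A_c$. Then*
$$N_{\rm rel}(c)\le k-1,\qquad N_{\rm inv}(c)\le\frac{(V^2+\delta A_c)\,\sigma(L-T)^2}{\delta^2}+\frac LT.\tag{11}$$

*(b) For every $n\ge2$ there are a smooth backup system, a set $S_0$ and $\delta_0>0$ with the following property. For all $L>T$ and $0<\delta<\min\{\delta_0,V(L-T)/3\}$, there are a safe set with base set $S_0$ and an arc as in (a), with $\ddot c=0$, such that*
$$N_{\rm inv}(c)\ge\frac{V^2\,\sigma(L-T-3\delta/V)^2}{\delta^2}.\tag{12}$$
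*If also $(2k-1)\delta<V(L-(k-1)T)$, then $N_{\rm rel}(c)=k-1$.*

The proof is in Appendix D. Hence, for $n\ge2$ and $\delta\to0$ with the other parameters fixed, the worst-case costs are
$$N_{\rm inv}=(1+o(1))\,\frac{V^2\sigma(L-T)^2}{\delta^2},\qquad N_{\rm rel}=\lceil L/T\rceil-1.$$
The next result shows that a contracting backup controller does not remove the factor $\delta^{-2}$, and that ellipsoids or polytopes do not remove the exponential factor.

**Theorem 4.** *Let $n\ge2$.*

*(a) For any backup system, let $c$ be a backup arc with $c(L)\in S_0$ and $c(s_*)\notin S_0$ for some $s_*\in[T,L]$. Let $Q$ be a neighborhood of $c(s_*)$. There are $C,\delta_1>0$, independent of the safe set, such that $N_{\rm inv}(c)\ge C/\delta^2$ whenever $0<\delta\le\delta_1$ and $\mathcal C_{\rm S}\cap Q$ lies within distance $\delta$ of the arc.*

*(b) There are a smooth backup system, a safe set and a base set with the following property. For every $L\ge T+11$, some arc $c$ of duration $L$ has positive clearance and lands in $S_0$, but every forward invariant union $\mathcal R\subseteq\mathcal C_{\rm S}$ of $S_0$ and $N$ compact convex sets with $c(0)\in\mathcal O_T(\mathcal R)$ has $N\ge e^{L-T-9}$.*

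The proof is in Appendix E. We now show that relay families support a safety filter.

## IV. Continuous-Time Safety Filter

Fix a relay family of $N$ balls. Write $G\triangleq G_N$ and
$$v_\tau(x,u)\triangleq\Phi(\tau,x)g(x)\bigl(u-\mathbf k_{\rm b}(x)\bigr).$$
Let $\alpha_0$ and $\alpha_i$ be locally Lipschitz extended class-$\mathcal K$ functions, and let $\rho\ge0$ be a constant. The set $K_{\mathcal A}(x)$ consists of the $u\in\mathcal U$ that satisfy
$$\nabla h_i(x_\tau)v_\tau(x,u)\ge-\alpha_i\bigl(h_i(x_\tau)^+\bigr),\tag{13}$$
$$\bigl(1-2G(x)\bigr)^+\,\nabla\beta_a(x_\tau)v_\tau(x,u)\ge-\alpha_0\bigl(G(x)^+\bigr)-\rho\,\bigl[G(x)-\beta_a(x_\tau)\bigr]\tag{14}$$
for all $i$, all $a\in\{0,\dots,N\}$ and all $\tau\in[0,T]$.

The rollout constraints (13), and the use of a gap term in (14), are taken from [9]. The terminal constraints now range over the rollout, and their first factor makes them vacuous when $G(x)\ge1/2$. For a continuous nominal controller $\mathbf k_{\rm p}$ and a matrix $\mathbf W\succ0$, the filter is
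$$\mathbf k^\star_{\mathcal A}(t,x)\triangleq\operatorname*{arg\,min}_{u\in K_{\mathcal A}(x)}\ \bigl(u-\mathbf k_{\rm p}(t,x)\bigr)^\top\mathbf W\bigl(u-\mathbf k_{\rm p}(t,x)\bigr).\tag{15}$$
A locally Lipschitz curve is *admissible* if $\dot x\in f(x)+g(x)K_{\mathcal A}(x)$ almost everywhere. Let $\tau_a(x)$ be the largest maximizer of $\tau\mapsto\beta_a(x_\tau)$ on $[0,T]$.

**Theorem 5.** *Let $\mathcal A$ be a relay family for the system (1).*

*(a) The program (15) is feasible and has a unique minimizer at every $(t,x)$.*

*(b) Admissible curves preserve each of the conditions $m_{\mathcal A}\ge0$ and $m_{\mathcal A}>0$. In particular, $\mathbf k^\star_{\mathcal A}$ renders $\mathcal P_T(\mathcal R_{\mathcal A})\subseteq\mathcal C_{\rm S}$ forward invariant. This remains true if (14) is imposed only at the $N+1$ pairs $(a,\tau_a(x))$.*

*(c) The filter (15) is continuous wherever $m_{\mathcal A}>0$. From every such state the closed loop has a $C^1$ solution, and every maximal solution exists for all future time.*

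The proof is in Appendix F. The difficulty is that $G$ can decrease even under $\mathbf k_{\rm b}$, when the ball that attains it drops out of the rollout. The proof reweights the balls by age, so that an older ball takes over. The weights occur only in the analysis.

## V. Online Growth

### A. Locally Finite Updates

Suppose the family changes finitely often in bounded time, and each new family is a relay family with positive margin at the current state. Applying Theorem 5 between consecutive updates gives safe, piecewise $C^1$ solutions for all future time. Appends preserve a positive margin automatically. Balls may also be deleted if the condition is kept.

### B. Growth Rules

Fix $\delta>0$ and a reference horizon $L=kT$, with $k\ge2$ an integer. Call $q$ *$\delta$-clear* if $B(q_s,\delta)\subseteq\mathcal C_{\rm S}$ for all $s\in[0,L]$ and $B(q_L,\delta)\subseteq\operatorname{int}S_0$.

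By Theorem 1 for the empty family and horizon $L$, the set $\mathcal O_L(S_0)$ is compact and forward invariant. Let it lie in a ball of radius $D$. Let $\mu\ge0$ be an upper bound for the eigenvalues of the symmetric part of $\partial_xf_{\rm b}$ within distance $2\delta$ of it, and set $r\triangleq\delta e^{-\mu L}/2$.

The rules start with no balls and maintain a set of *seeds*. At $t_0$, and whenever the distance from $x(t)$ to the seed set reaches $r$, they *search*, that is, they test whether $q=x(t)$ is $\delta$-clear.

- The *accumulating rule* adds $q$ to the seeds. If $q$ is $\delta$-clear, it appends the balls (10) of the arc from $q$.
- The *replacing rule* makes $q$ the only seed. If $q$ is $\delta$-clear, it replaces the stored family by those balls.

Keeping the last verified plan until a new one is found, as the second rule does, is the principle of [8].

**Theorem 6.** *Suppose searches are instantaneous, and $x(t_0)$ is $\delta$-clear or has positive margin for the empty family. Under either rule a closed loop solution exists, and every maximal solution has the following properties.*

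*(a) It is defined on $[t_0,\infty)$ and stays in $\mathcal C_{\rm S}$. The time between searches has a positive lower bound.*

*(b) Whenever $x(t)$ is $2\delta$-clear, (14) is vacuous. The filter then admits every input admitted by the filter of [9] with horizon $L$ and the same gains $\alpha_i$.*

*(c) The replacing rule stores at most $k-1$ balls at any time. The accumulating rule makes at most $(1+2D/r)^n$ searches on $[t_0,\infty)$, each adding at most $k-1$ balls.*

The proof is in Appendix G. The bounds do not depend on the nominal controller.

## VI. Corridor Example

The following system gives the lower bounds in Theorem 3. Write $x=(z,y)\in\mathbb R\times\mathbb R^{n-1}$ and $x_\star=(1,0)$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. With $\bar z\triangleq V/(4V+8\mu)$ and $\chi_1\triangleq\chi(z/\bar z-1)$, let
$$f_{\rm b}(x)=(1-\chi_1)\,(V,\mu y)+\chi_1\,(x_\star-x),\qquad b_0(x)=1-\|x-x_\star\|^2.\tag{16}$$
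One may take $f=f_{\rm b}$, $g=I$, $\mathbf k_{\rm b}=0$ and $\mathcal U=[-1,1]^n$.

On $\partial S_0$ we have $\|y\|^2\le2z$. There, for $z\le2\bar z$,
$$(x-x_\star)^\top(V,\mu y)\le V(z-1)+2\mu z\le-V/2.$$
So $f_{\rm b}$ points strictly inward on $\partial S_0$, and (3) holds. For $\delta\le\delta_0\triangleq\bar z/3$, take the safety function and the arc
$$h(x)=\delta^2-\|y\|^2+\chi(1+z/\delta),\qquad c(s)=\bigl(2\delta-V(L-s),\,0\bigr).\tag{17}$$
Zero is a regular value of $h$. The safe set contains $S_0$, and for $z\le-\delta$ it is the corridor $\|y\|\le\delta$. The balls $B(c(s),\delta)$ lie in $\{z\le\bar z\}$, where $f_{\rm b}=(V,\mu y)$. Thus $c$ has clearance $\delta$, rate $\mu$ and speed $V$, and it lands in $S_0$.

For $V=T=1$, $L=6$ and $\delta=0.02$, Theorem 3 gives these values.

| Rate | Lower bound on $N_{\rm inv}$ | Upper bound on $N_{\rm inv}$ | $N_{\rm rel}$ |
|---|---|---|---|
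| $\mu=0$ | $61009$ | $62506$ | $5$ |
| $\mu=1$ | $4.8\times10^7$ | $5.5\times10^7$ | $5$ |

## VII. Conclusion

One stored ball per prediction horizon suffices to certify a strictly safe backup trajectory that ends inside the base set, and fewer do not suffice in the worst case. The filter for these balls remains feasible and safe although their union is not invariant.

The results concern exact continuous-time predictions, and we have not tested an implementation. The radii (10) can be small, so a fixed sampling grid may miss the times $\tau_a(x)$. Searches can be frequent when $\mu L$ is large. Sampled implementations and disturbances remain to be studied.

## Appendix

### A. Proof of Theorem 1

(a) We show by induction on $a$ that a backup trajectory from $x\in S_a$ stays in $\mathcal C_{\rm S}$, lies in $S_0$ from time $aT$ on, and meets $\mathcal R_{\mathcal A}$ in every window $[t,t+T]$ with $t\ge0$. For $a=0$ this is the invariance of $S_0$.

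For $a\ge1$, the rollout is safe, and (9) gives $\tau\in[0,T]$ and $j<a$ with $x_\tau\in S_j$. A window with $t\le\tau$ contains $\tau$. The other assertions follow from the induction hypothesis at $x_\tau$.

The same step, with $N+1$ in place of $a$, applies to every $x\in\mathcal P_T(\mathcal R_{\mathcal A})$. This gives the arrival time. Safety and the window property give the inclusions and forward invariance. The passage set is closed and lies in $\varphi([-T,0],\mathcal R_{\mathcal A})$, so it is compact.

(b) List the links in their given order, each one backward from its dock. By [9, Thm. 1], $\mathcal R_{\mathcal A}\subseteq\mathcal C_{\rm S}$ is forward invariant. This gives the safety condition and the equality of the two sets. Lemma 3 gives (9) for balls that are not docks and, with $\vartheta=0$, for docks inside earlier balls. The remaining docks satisfy $b_0\ge R_a\beta_a$ on $S_a$.

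(c) Assign to each ball the sum of the durations preceding it in its link. Divide $[0,T]$ into $M$ equal intervals. In each link, keep the last ball in each interval that contains one. Then all docks are kept, and every ball flows into a kept ball in time at most $T/M$.

Order the kept balls as in (b). A kept ball that is not a dock flows into the dock of its link in time at most $T$. A dock inside a ball of an earlier link flows into the dock of that link in time at most $T$. Lemma 3 gives (9) in both cases, and the remaining docks are treated as in (b). Safety for the horizon $T'$ follows from the invariance of $\mathcal R_{\mathcal A}$.

Finally, the trajectory from any $x\in\mathcal O_T(\mathcal R_{\mathcal A})$ is safe for all future time and meets $\mathcal R_{\mathcal A'}$ by time $T+T/M$. ∎

### B. Proof of Theorem 2

Let $S_j$ be the set in which $c$ lands, and let $B_s\triangleq B(c(s),\delta e^{-\mu(L-s)})\subseteq\mathcal C_{\rm S}$. Lemma 2 gives $\varphi(t,B_s)\subseteq B_{s+t}$ for $0\le t\le L-s$, and $B_L\subseteq\operatorname{int}S_j$. By Theorem 1 for $\mathcal A_{\rm old}$, trajectories from the tube are therefore safe for all future time.

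The new balls are the $B_{L-lT}$. In time $T$, each flows into the one appended before it, or into $\operatorname{int}S_j$ if $l=1$. By Lemma 3, $\mathcal A$ is a relay family.

Let $k=\lceil L/T\rceil$. For each $s\in[0,L]$, the interval $[s,s+T]$ contains some $L-lT$ with $0\le l\le k-1$. Hence $B_s\subseteq\mathcal P_T(\mathcal R_{\mathcal A})$.

The rollout of $c(0)$ contains $c(L-(k-1)T)$. This point is the center of a new ball, or lies in $\operatorname{int}S_j$ if $k=1$, so $G_N(c(0))>0$. Each $\varphi(\tau,\operatorname{int}B_0)$ with $\tau\ge0$ is an open subset of $\mathcal C_{\rm S}$, so every $h_i$ is positive along this rollout. Thus $m_{\mathcal A}(c(0))>0$. ∎

### C. An Envelope Inequality

Invariance makes a suitably weighted boundary profile of $\mathcal R$ monotone. A monotone function built from a few strongly concave pieces must increase by a definite amount, which the next lemma quantifies.

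**Lemma 4.** *Let $I$ be a compact interval.*

*(a) Let the measurable sets $E_1,\dots,E_N$ partition $I$ up to a null set. Let $w>0$ be nonincreasing, and let $\psi\ge0$ be measurable with $\psi(z)-\psi(z')\ge z'-z$ whenever $z<z'$ lie in the same $E_j$. Then*
$$2\int_Iw^2\psi\ge\frac1N\Bigl(\int_Iw\Bigr)^2.$$

*(b) Let $Z$ be nondecreasing on $I$ and the pointwise maximum of $N$ functions $Z_j$, each defined on a subinterval. If every $Z_j+\kappa z^2/2$ is concave, with $\kappa>0$, then $Z$ increases over $I$ by at least $\kappa|I|^2/(2N)$.*

*Proof.* (a) For $z\in E_j$ we have $\psi(z)\ge\sup E_j-z$. Hence $w(z)\psi(z)\ge\int_{E_j\cap[z,\infty)}w$. Multiplying by $2w(z)$ and integrating over $E_j$ gives $2\int_{E_j}w^2\psi\ge(\int_{E_j}w)^2$. Sum over $j$ and apply the Cauchy–Schwarz inequality.

(b) Discard the endpoints of all the intervals and the points where $Z$ or some $Z_j$ is defined but not differentiable. Assign each remaining point to $E_j$, where $j$ is the least index attaining the maximum. On $E_j$ the function $Z-Z_j$ has a local minimum, so $Z'=Z_j'$. Apply (a) with $w=1$ and $\psi=Z'/\kappa$. The increase of a nondecreasing function is at least the integral of its derivative. ∎

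### D. Proof of Theorem 3

(a) The first bound is Theorem 2. For the second, let
$$W(s)\triangleq e^{\mu(L-s)},\qquad\bar\sigma\triangleq\int_T^LW=\sigma(L-T),\qquad U\triangleq V^2+\delta A_c,\qquad M\triangleq\lfloor U\bar\sigma^2/\delta^2\rfloor+1.$$
Divide $[T,L]$ into $M$ intervals on which $W$ has equal integrals, and cut also at the $k-2$ multiples of $T$ in $(T,L)$. This gives nodes $T=s_0<\dots<s_N=L$ with $N\le M+k-2$, which is within the bound (11).

Let $\vartheta_l\triangleq s_{l+1}-s_l\le T$ and $\Delta_l\triangleq\int_{s_l}^{s_{l+1}}W$. Then $U\sum_l\Delta_l^2\le U\bar\sigma^2/M<\delta^2$. Place at $c(s_l)$ a ball of radius
$$R_l\triangleq W(s_l)^{-1}\Bigl(\delta^2-U\sum_{j=l}^{N-1}\Delta_j^2\Bigr)^{1/2}.$$
We have $R_N=\delta$, and $0<R_l<\delta/W(s_l)$ for $l<N$. Since $\Delta_l\ge\vartheta_lW(s_{l+1})$,
$$R_{l+1}^2=e^{2\mu\vartheta_l}R_l^2+U\Delta_l^2/W(s_{l+1})^2\ge e^{2\mu\vartheta_l}R_l^2+(V^2+\delta A_c)\vartheta_l^2.$$
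Lemma 2 now gives the arrival condition. Taylor's formula gives $\|d_l\|\le V\vartheta_l$ and $\|d_l-\vartheta_l\dot c(s_l)\|\le A_c\vartheta_l^2/2$, so (5) holds with $\mu_a=\mu$.

Regard each consecutive pair of balls as a link, and list the links by decreasing $l$. The ball at $s_N$ lies in $\operatorname{int}S_0$. It satisfies the dock inequality once $b_0$ is multiplied by a large constant, which leaves the base set unchanged. Every other dock is the first ball of the previous link. By [9, Thm. 1], the union of $S_0$ and the $N$ balls with $l<N$ is forward invariant. It contains $c(T)$, which proves (11).

(b) We use the system of Section VI.

*Invariant unions.* Let $\mathcal R\subseteq\mathcal C_{\rm S}$ be a forward invariant union of $S_0$ and $N$ balls, with $c(T)\in\mathcal R$. Put
$$z_T\triangleq2\delta-V(L-T),\qquad I\triangleq[z_T,-\delta],\qquad\nu\triangleq\mu/V,\qquad w(z)\triangleq e^{-\nu(z+\delta)}.$$
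For $z\in I$, define
$$Y^\pm(z)\triangleq\max\{\pm y_1:(z,y)\in\mathcal R\},\qquad Z^\pm\triangleq wY^\pm,\qquad Z\triangleq Z^++Z^-.$$
Since $\mathcal R$ contains $I\times\{0\}$, we have $0\le Y^\pm\le\delta$. The product $w(z)y_1$ is constant along trajectories in the corridor, so invariance makes $Z^\pm$ nondecreasing. As $Z(-\delta)\le2\delta$,
$$4\delta^2\ge\int_I(Z^2)'=2\int_IZ\,(Z^+)'+2\int_IZ\,(Z^-)'.\tag{18}$$

Let ball $j$ have radius $r_j$, and let $(z_j,\eta_j)$ be the first two coordinates of its center. Its section at $z$, when nonempty, has radius $p_j(z)\triangleq(r_j^2-(z-z_j)^2)^{1/2}$. The base set has no point with $z\in I$. Hence $Y^\pm=\max_j(\pm\eta_j+p_j)$, and $Z\ge2wp_j$ wherever $p_j$ is defined.

Discard the endpoints of $I$, the points $z_j\pm r_j$, and the points where $Z^+$ is not differentiable. Assign each remaining point to $E_j$, where $j$ is the least index attaining $Y^+$. On $E_j$, the derivatives of $Z^+$ and $w(\eta_j+p_j)$ agree. Therefore
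$$0\le\psi\triangleq\frac{p_j\,(Z^+)'}{w}=z_j-z-\nu p_j(\eta_j+p_j)\qquad\text{on }E_j.\tag{19}$$
Since $\eta_j+p_j=Y^+\ge0$ there, (19) implies $z\le z_j$. Thus $E_j$ lies in
$$\{z\in(z_j-r_j,z_j]:\eta_j+p_j(z)\ge0\},$$
which is an interval because $p_j$ increases up to $z_j$. On this interval, the right side of (19) has derivative
$$-1-\nu p_j'\,(\eta_j+2p_j)\le-1.$$
So Lemma 4(a) applies and gives
$$\int_IZ\,(Z^+)'\ge2\int_Iw^2\psi\ge\frac1N\Bigl(\int_Iw\Bigr)^2.$$
Reflection in $y_1$ gives the same bound for $Z^-$. Since $\int_Iw=V\sigma(L-T-3\delta/V)$, inequality (18) proves (12).

*Relay families.* Suppose a ball in $\mathcal C_{\rm S}$ contains $(z,0)$ and $(z',0)$, with $z,z'\le-\delta$. Its section at $(z+z')/2$ has radius at least $|z-z'|/2$ and lies in the corridor. Hence $|z-z'|\le2\delta$.

During $[0,L-3\delta/V]$, the arc therefore meets each stored ball in a time interval of length at most $2\delta/V$, and it does not meet $S_0$. Let a relay family of $N$ balls have $c(0)\in\mathcal P_T(\mathcal R_{\mathcal A})$. This passage set is forward invariant by Theorem 1, so the arc meets $\mathcal R_{\mathcal A}$ in every window of length $T$. The remaining times thus form at most $N+1$ intervals, each of length at most $T$. It follows that
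$$L-3\delta/V\le(N+1)T+2N\delta/V.$$
If $N\le k-2$, this gives $V(L-(k-1)T)\le(2k-1)\delta$, contrary to the hypothesis. ∎

### E. Proof of Theorem 4

(a) The arc is injective. Otherwise it would lie on a periodic orbit or an equilibrium, which would be contained in the invariant set $S_0$. In particular, $f_{\rm b}(c(s_*))\neq0$.

Choose orthonormal coordinates $(z,y)$ with $c(s_*)=0$ and $f_{\rm b}(0)$ on the positive $z$-axis. Let $Q_\ell\triangleq\{|z|\le\ell,\ \|y\|\le\ell\}$. Fix $\ell>0$ so small that:

- $Q_{3\ell}\subseteq Q\setminus S_0$;
- on $Q_{3\ell}$ we have $\dot z>0$, and the slope field $F=dy/dz$ has norm at most $1/2$;
- the arc meets $Q_{3\ell}$ exactly in the graph of the solution $\gamma$ of $\gamma'=F(z,\gamma)$, $\gamma(0)=0$.

Let $\Lambda$ be a Lipschitz constant of $F$ on $Q_{3\ell}$, so that $\|\gamma''\|\le2\Lambda$. Choose $\delta_1>0$ with $4\delta_1<\ell$ and $8\Lambda\delta_1\le1$. The hypothesis on the safe set gives
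$$\|y-\gamma(z)\|\le2\delta\qquad\text{on }\mathcal C_{\rm S}\cap Q_{2\ell}.\tag{20}$$

A ball in $\mathcal C_{\rm S}$ that meets $Q_\ell$ has radius at most $2\delta$. Otherwise it would contain a ball that meets $Q_\ell$ and has radius in $(2\delta,\ell/2)$. That ball would lie in $Q_{2\ell}$, and its central section would violate (20). Hence all balls in $\mathcal C_{\rm S}$ that meet $Q_\ell$ lie in $Q_{2\ell}$. For $|z|\le\ell$, (20) also gives $\|y\|<\ell$.

Let $\mathcal R$ be a union as in the definition of $N_{\rm inv}$, with $N$ balls. On $[0,\ell]$, the function $Y(z)\triangleq\max\{y_1:(z,y)\in\mathcal R\cap Q_\ell\}$ is then the maximum of at most $N$ upper semicircles of radius at most $2\delta$. Since $\mathcal R$ contains $c([T,L])$, we have $0\le Y-\gamma_1\le2\delta$.

A trajectory from $\mathcal R\cap Q_\ell$ cannot reach $\|y\|=\ell$ within $Q_\ell$, so it stays in this set until $z=\ell$. Along it, $d(y_1-\gamma_1)/dz\ge-2\Lambda\delta$. Hence $Z\triangleq Y-\gamma_1+2\Lambda\delta z$ is nondecreasing, and it increases by at most $2\delta(1+\Lambda\ell)$. Its pieces have second derivative at most $-1/(2\delta)+2\Lambda\le-1/(4\delta)$. Lemma 4(b) gives
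$$N\ge\frac{\ell^2}{16(1+\Lambda\ell)\,\delta^2}.$$

(b) Take the example of Section VI with $V=\mu=1$ and $\delta=1/36$. Let $\gamma$ be smooth, equal to $\cos z$ for $z\le-2$ and to $0$ for $z\ge-1$. Transform the field, the safe set and the arc by the shear $y_1\mapsto y_1+\gamma(z)$. The base set is unchanged, and the field still has linear growth. The new arc lies in $\operatorname{int}\mathcal C_{\rm S}$ and ends in $\operatorname{int}S_0$, so it has positive clearance and lands in $S_0$.

Define $z_T$, $I$, $w$ and $Y^+$ as in Appendix D, and let $Z\triangleq Y^+-\gamma\ge0$. The conserved quantity is now $w(y_1-\gamma)$, so $wZ$ is nondecreasing and at most $\delta$. Thus $Z$ is nondecreasing too.

Since $z_T\le-10$, the interval $[z_T,z_T+8]$ contains a unit interval on which $\gamma''=-\cos z\ge1/2$. There, $Z\le\delta/w\le\delta e^{9+T-L}$. The largest value of $y_1$ on the section of a compact convex set is a concave function of $z$. Lemma 4(b) with $\kappa=1/2$ gives $\delta e^{9+T-L}\ge1/(4N)$, which implies the claim. ∎

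### F. Proof of Theorem 5

(a) At $u=\mathbf k_{\rm b}(x)$, the left sides of (13) and (14) vanish and the right sides are nonpositive. So $K_{\mathcal A}(x)$ is nonempty, compact and convex. The cost is strictly convex.

(b) Let $x(\cdot)$ be admissible on $[t_0,t_1]$. We use (14) only at the pairs $(a,\tau_a(x))$.

*Step 1: a weighted maximum.* Let $X$ be a closed ball that contains the curve and all stored balls. Let $\Lambda$ be a common Lipschitz constant of $G_0,\dots,G_N$ on $X$. For $a\ge1$ and $x\in X\setminus S_a$, we have $\operatorname{dist}(x,S_a)\le R_a|\beta_a(x)|$. Since $G_{a-1}\ge0$ on $S_a$, it follows that $G_{a-1}(x)\ge\Lambda R_a\beta_a(x)$.

Choose $\theta\in(0,1]$ with $\theta\le\kappa_a$ and $\theta\Lambda R_a\le1$ for all $a\ge1$. The function $\pi(\zeta)\triangleq\min\{\theta\zeta,\zeta/\theta\}$ is strictly increasing, preserves signs, and satisfies $\pi(\zeta)\le\zeta$. Together with (9), the preceding bound gives
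$$G_{a-1}\ge\pi(\beta_a)\quad\text{on }X,\qquad a\ge1.\tag{21}$$
Let $\pi^a$ be the $a$-th iterate of $\pi$, and define
$$\Psi(x)\triangleq\max_{0\le a\le N}\ \max_{\tau\in[0,T]}\pi^a\bigl(\beta_a(x_\tau)\bigr).$$
This function is Lipschitz on $X$. It has the same sign as $G$, because $\pi^N(G)\le\Psi\le G$.

For $x\in X$, let $a$ be the least index attaining $\Psi(x)$. Set $\tau\triangleq\tau_a(x)$ and $\zeta\triangleq\beta_a(x_\tau)$, so that $\Psi(x)=\pi^a(\zeta)$. We claim that
$$\tau>0\quad\text{or}\quad a=0.\tag{22}$$
Otherwise $\zeta=\beta_a(x)$ with $a\ge1$, and (21) gives $j<a$ and $\tau'$ with $\beta_j(x_{\tau'})\ge\pi(\zeta)$. Then $\pi^j(\beta_j(x_{\tau'}))\ge\pi^{j+1}(\zeta)\ge\pi^a(\zeta)$, which contradicts the choice of $a$.

*Step 2: the sign of $G$ is preserved.* Let $\varepsilon\triangleq\theta^N\min\{1/4,\varepsilon_0\}$. At almost every $t\in(t_0,t_1)$, both $x(\cdot)$ and $\Psi(x(\cdot))$ are differentiable, and $\dot x=f+gu$ for a feasible $u$. Fix such a $t$ with $0<|\Psi(x(t))|<\varepsilon$, and take $a,\tau,\zeta$ from Step 1.

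Both $|G|$ and $|\zeta|$ are at most $\theta^{-N}|\Psi|<1/4$. So the first factor in (14) is at least $1/2$. Since $\alpha_0$ is locally Lipschitz,
$$\nabla\beta_a(x_\tau)v_\tau(x,u)\ge-C|\Psi|,\tag{23}$$
with $C>0$ independent of $t$.

If $\tau>0$, then for small $s\ge0$,
$$\Psi(x(t+s))\ge\pi^a\bigl(\beta_a(\varphi(\tau-s,x(t+s)))\bigr),$$
with equality at $s=0$. By (2), the curve $s\mapsto\varphi(\tau-s,x(t+s))$ has derivative $\Phi(\tau,x)\dot x-f_{\rm b}(x_\tau)=v_\tau(x,u)$ at zero. Near $\zeta\neq0$, the map $\pi^a$ is linear with positive slope at most $\theta^{-N}$. Hence (23) gives $\dot\Psi\ge-\theta^{-N}C|\Psi|$.

If $\tau=0$, then $a=0$ by (22). Now $\Psi(x(t+s))\ge b_0(x(t+s))$, with equality at $s=0$. By (3) and (23),
$$\dot\Psi\ge\nabla b_0\,f_{\rm b}+\nabla b_0\,v_0\ge-(\lambda_0+C)|\Psi|.$$
Lemma 1 applied to $\Psi(x(\cdot))$ shows that $G\ge0$ and $G>0$ are each preserved.

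*Step 3: the rollout stays safe.* This step adapts the argument of [9, App. D]. By Theorem 1, $G(x)\ge0$ implies $x_T\in\mathcal C_{\rm S}$. Since $\{G>0\}$ is open and $\varphi(T,\cdot)$ is a homeomorphism, $G(x)>0$ implies $x_T\in\operatorname{int}\mathcal C_{\rm S}$.

Fix $i$, $t^*\in[t_0,t_1]$ and $\tau^*\in[0,T]$. Let $s^*\triangleq t^*+\tau^*$ and $t'\triangleq\max\{t_0,s^*-T\}$. On $[t',t^*]$, define $w(t)\triangleq h_i(\varphi(s^*-t,x(t)))$. By (2) and (13), $\dot w\ge-\alpha_i(w^+)$ almost everywhere.

If $t'=t_0$, then $w(t')\ge m_{\mathcal A}(x(t_0))$. Otherwise $w(t')=h_i(\varphi(T,x(t')))$, and Step 2 applies at $x(t')$. In both cases $w(t')\ge0$ if $m_{\mathcal A}(x(t_0))\ge0$, and $w(t')>0$ if $m_{\mathcal A}(x(t_0))>0$. Lemma 1 carries these inequalities to $w(t^*)=h_i(\varphi(\tau^*,x(t^*)))$. The minimum in (8) is attained, so (b) follows.

(c) We argue as in [9]. The constraints are indexed by a compact set, are jointly continuous, and are affine in $u$. Thus $K_{\mathcal A}$ has a closed graph and values in the compact set $\mathcal U$.

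If $m_{\mathcal A}(x)>0$, all constraints have uniformly positive slack at $\mathbf k_{\rm b}(x)$. For $u\in K_{\mathcal A}(x)$ and $s\in(0,1]$, the input $(1-s)u+s\mathbf k_{\rm b}(x)$ is then feasible at all nearby states. So $K_{\mathcal A}$ is a continuous set-valued map on $\{m_{\mathcal A}>0\}$. By Berge's maximum theorem, the unique minimizer is continuous there, and Peano's theorem gives local solutions.

A solution on a bounded interval $[t_0,t_1)$ stays in the compact passage set by (b). It is therefore Lipschitz and extends to an admissible curve on $[t_0,t_1]$. By (b) again, $m_{\mathcal A}(x(t_1))>0$, so the solution can be continued. ∎

### G. Proof of Theorem 6

(a) The arc from a $\delta$-clear state lies in $\mathcal O_L(S_0)$. It therefore has clearance $\delta$ and rate $\mu$, and it lands in $S_0$. By Theorem 2, a successful search gives a relay family with positive margin at the current state. A failed search leaves the family unchanged. So the margin is positive after the first search, and Theorem 5 keeps it positive thereafter.

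Every stored ball flows into $S_0$ in time at most $(k-1)T$. Hence every passage set that occurs lies in $\mathcal O_L(S_0)$. Let $\bar V>0$ bound $\|f+gu\|$ on $\mathcal O_L(S_0)\times\mathcal U$. The distance to the seeds is zero after a search, so the next search comes at least $r/\bar V$ later. Section V-A now gives existence, safety and continuation.

(b) Let $x=x(t)$ be $2\delta$-clear. Some current seed $q$ satisfies $\|q-x\|\le r$. Lemma 2 for the arc from $x$ gives $\|q_s-x_s\|\le re^{\mu s}\le\delta/2$ on $[0,L]$. So $q$ is $\delta$-clear, and under either rule its balls are currently stored.

One of these balls has center $q_T$ and radius $\delta e^{-\mu(L-T)}=2re^{\mu T}$. Therefore $G(x)\ge3/4$, and (14) is vacuous. Only the constraints (13) for $\tau\in[0,T]$ remain. The horizon-$L$ filter of [9] imposes the same constraints for all $\tau\in[0,L]$, in addition to its terminal constraints.

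(c) The bound for the replacing rule follows from (10). Under the accumulating rule, the seeds are at least $r$ apart and lie in a ball of radius $D$. The open balls of radius $r/2$ around them are disjoint and lie in a ball of radius $D+r/2$. Comparing volumes gives at most $(1+2D/r)^n$ seeds. ∎

## References

[1] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, vol. 62, no. 8, pp. 3861–3876, 2017.

[2] T. Gurriet, M. Mote, A. Singletary, P. Nilsson, E. Feron, and A. D. Ames, "A scalable safety critical control framework for nonlinear systems," *IEEE Access*, vol. 8, 2020.

[3] Y. Chen, M. Jankovic, M. Santillo, and A. D. Ames, "Backup control barrier functions: Formulation and comparative study," in *IEEE Conf. Decision and Control*, 2021.

[4] P. Ong, D. E. J. van Wijk, M. de Sa, J. W. Burdick, and A. D. Ames, "SafeSpace: Aggregating safe sets from backup control barrier functions under input constraints," arXiv:2604.03536, 2026.

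[5] D. E. J. van Wijk, D. Lee, E. Daş, T. G. Molnar, A. D. Ames, and J. W. Burdick, "Generalizations of backup control barrier functions: Expansion and adaptation for input-bounded safety-critical control," arXiv:2603.18450, 2026.

[6] R. R. Burridge, A. A. Rizzi, and D. E. Koditschek, "Sequential composition of dynamically dexterous robot behaviors," *Int. J. Robotics Research*, vol. 18, no. 6, 1999.

[7] R. Tedrake, I. R. Manchester, M. Tobenkin, and J. W. Roberts, "LQR-trees: Feedback motion planning via sums-of-squares verification," *Int. J. Robotics Research*, vol. 29, no. 8, 2010.

[8] D. R. Agrawal, R. Chen, and D. Panagou, "gatekeeper: Online safety verification and control for nonlinear systems in dynamic environments," *IEEE Trans. Robotics*, vol. 40, 2024.

[9] M. Y. Uzun and E. Daş, "Backup control barrier functions with memory for online set expansion," arXiv:2610.05381, 2026.

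[10] Y. Shen, M. Bichuch, and E. Mallada, "Model-free learning of regions of attraction via recurrent sets," arXiv:2204.10372, 2022.

[11] J. Liu and E. Mallada, "Recurrent control barrier functions: A path towards nonparametric safety verification," arXiv:2510.02127, 2025.

[12] R. Siegelmann and E. Mallada, "Data-driven practical stabilization of nonlinear systems via chain policies: Sample complexity and incremental learning," preprint, 2025.

[13] A. Wiltz, X. Tan, and D. V. Dimarogonas, "Construction of control barrier functions using predictions with finite horizon," arXiv:2305.05294, 2023.

[14] D. E. J. van Wijk, P. Ong, A. D. Ames, and J. W. Burdick, "Filtering for liveness: Recurrence via backup reachability control barrier functions," arXiv:2610.17337, 2026.
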